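\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathfrak H}
\newcommand{\fg}{\mathfrak g}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Piop}{\boldsymbol\Pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

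\title{Approximate Controllability of Planar Navier--Stokes Flow\\ with Slip Walls by Generic Topological Actuators of Rank Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A topological actuator is a finite-dimensional control that acts through the harmonic fields of a multiply connected domain. In linear Hodge--Laplace and Maxwell models it moves only harmonic modes, and only as many as its rank. We show that in a viscous fluid, rank two suffices to control the whole state. Take any smooth bounded planar domain with at least two holes, with the Navier wall condition $\curl u=\beta\,u\cdot\tau$ for a smooth $\beta\not\equiv0$. For every actuator matrix of full row rank, and for almost every matrix with two or more columns, the Navier--Stokes equations are globally approximately controllable in $L^2$, in any time and at any viscosity. The force has no curl, so vorticity is created only at the wall. For the Euler equations with bounded vorticity and the same actuators, we determine the closure of the reachable set. The circulations obey the linear rank law, and the vorticity can be any weak limit of rearrangements of its initial value.
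\end{abstract}

\section{Introduction}

On a domain with nontrivial topology, the Hodge decomposition separates a field into a local part and a harmonic part. The harmonic part lies in a finite-dimensional space $\HH$ and is determined by its periods, which for a planar velocity field are the circulations around the holes. Bozorgnia, Holst, Kumar, Kungurtsev, Licht and Tsogtgerel \cite{source} made this part a controlled state. With $\Piop$ the period map, their topological actuator $a\in\R^m$ acts through
\[
 \Piop h=Ga+c_0,\qquad h\in\HH,
\]
or through a corresponding evolution law for $\Piop h$. In their Hodge--Laplace and Maxwell models the actuator leaves the local state untouched, and the periods it can reach form an affine space of dimension $\rank G$ \cite[Propositions 4.1 and 5.2]{source}. They leave nonlinear state equations and fluid-mechanical actuators to future work.

This manuscript asks what the same actuator can reach in an incompressible fluid when no other control is present. Let $\Omega\subset\R^2$ have $b$ holes, let $G\in\R^{b\times m}$, and let $Hc$ be the harmonic field with periods $c$. We study
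\begin{equation}\label{eq:ns}
\begin{aligned}
 \partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p&=HGa(t),
 &\divergence u&=0&&\text{in }\Omega,\\
 \curl u&=\beta\,u\cdot\tau,& u\cdot n&=0&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
The wall condition is Navier's slip law, in which $\beta$ is twice the curvature minus the friction coefficient \cite{kelliher}. The force has a simple realization. Join each hole to the outer boundary by a cut. Then $HGa$ differs by a pressure gradient from a curl-free force supported in thin strips around the cuts. The actuator is thus a set of ideal pumps, each imposing a uniform pressure jump across one cut.

The contributions are as follows. Throughout, $\Omega$ is any smooth bounded domain with $b\ge2$. First, we define \emph{admissible} matrices $G$ by three explicit conditions on a pair of harmonic fields. Every $G$ of rank $b$ is admissible, and so is almost every $G$ with $m\ge2$ columns (Proposition~\ref{prop:generic}). Second, for admissible $G$ we identify the closure of the reachable set of the Euler equations with bounded vorticity (Theorem~\ref{thm:euler}). Third, we prove the main result, Theorem~\ref{thm:main}:
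\begin{quote}
\emph{If $G$ is admissible, $\nu>0$, and $\beta$ is smooth and not identically zero, then \eqref{eq:ns} can be steered from any state into any $L^2$ neighborhood of any other state, in any prescribed time.}
\end{quote}
Two scalar inputs therefore approximately control the entire local state and all $b$ periods of the harmonic component, however large $b$ is. The statement is false for $\beta\equiv0$, for the round annulus, and for some matrices of rank one or two (Section~\ref{sec:examples}).

The proof draws vorticity from the wall and stirs it into place with fast harmonic flows. The main difficulty is that fast stirring also creates a boundary layer, whose flux does not decrease as the stirring gets faster. This flux is a function on $\partial\Omega$, and the same two inputs must make it small while they produce the desired motion of the interior. Theorem~\ref{thm:stir} shows that they can. It separates the wall from the interior by an averaging operator that is compact on the former and not on the latter.

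We treat only smooth planar domains and slip walls. The controls are large, and we give no bound on their cost.

\subsection{Related Work}

To our knowledge, this is the first controllability result for the full velocity field by a curl-free body force alone. For the Hilbert-complex setting see \cite{afw,source}.

Control of fluids by finitely many forces goes back to Agrachev and Sarychev \cite{as1,as2}; see also \cite{rodrigues}. Their method generates new directions from the quadratic interactions of the forces. It gives nothing here, because the interaction of two harmonic fields is a gradient. On the torus, Nersesyan and Rissel \cite{nr} obtained controllability with localized time-dependent profiles. Two of these are curl-free, are supported near cuts, and regulate the mean velocity. Buffe, Duca and Parada \cite{bdp} use fixed profiles in an arbitrary open subset of the torus, and Lin, Tao and Wang \cite{ltw} use two fixed forces supported near cuts. All three need forces with nonzero curl, since on a flat torus a curl-free force only translates the flow. In bounded domains, Zhao \cite{zhao} constructs $33$ localized fields that control the linearized equation, and Huang, Liu and Zhuo \cite{hlz} treat no-slip walls with localized forces ranging over an infinite-dimensional space. In \eqref{eq:ns} there are no profiles to design, since the domain determines $\HH$.

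Several of our tools are borrowed. The use of large potential flows is Coron's return method \cite{coron}. The boundary-layer profile is that of Iftimie and Sueur \cite{is}. Making a layer decay by cancelling its moments is the well-prepared dissipation method of Marbach \cite{marbach} and of Coron, Marbach and Sueur \cite{cms}, where an infinite-dimensional control performs the cancellation. Weak closures of sets of rearrangements are described in \cite{brown,bg,dd}. For pure transport, Agrachev and Kazandjian \cite{ak} prove approximate controllability on groups of volume-preserving diffeomorphisms of tori, and Hu \cite{hu} constructs two fields on a general domain that mix scalars by switching.

\section{Background on Planar Flow in Multiply Connected Domains}

This section fixes notation and recalls the classical facts used later.

\subsection{Vorticity, periods, and harmonic fields}

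Let $\Omega\subset\R^2$ be bounded and connected, with $C^\infty$ boundary. Its outer boundary component is $\Gamma_0$ and the inner ones are $\Gamma_1,\dots,\Gamma_b$, with $b\ge2$. Put $(x_1,x_2)^\perp=(-x_2,x_1)$, $\nabla^\perp\psi=(\nabla\psi)^\perp$ and $\tau=n^\perp$, where $n$ is the outward normal. We write $\norm\cdot$ and $\norm\cdot_1$ for the norms of $L^2(\Omega)$ and $H^1(\Omega)$, $\bar f$ for the mean of $f$, and $L^2_0$ for the functions of mean zero. Set
\[
 \cX=\{u\in L^2(\Omega)^2:\divergence u=0,\ u\cdot n=0\},\qquad
 \cV=\cX\cap H^1(\Omega)^2 .
\]
Smooth compactly supported divergence-free fields are dense in $\cX$. For $u\in\cV$ let $\Piop u=(\oint_{\Gamma_i}u\cdot\tau)_{i=1}^b$. The map $u\mapsto(\curl u,\Piop u)$ is an isomorphism from $\cV$ onto $L^2(\Omega)\times\R^b$; see \cite[Appendix I]{temam}. We denote its inverse by $K$. By Rellich's theorem, $K(\cdot,c)$ takes weakly convergent sequences to sequences converging in $\cX$. The harmonic space and its actuated subspace are
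\[
 \HH=\{Hc:c\in\R^b\},\qquad \cA=H(\range G),\qquad\text{where } Hc=K(0,c).
\]

The elements of $\HH$ are the fields $\nabla^\perp\psi$ with $\psi$ harmonic and constant on each $\Gamma_i$. They are analytic in $\Omega$ and smooth on $\overline\Omega$. The differentials $\partial_z\psi\,dz$ extend by reflection to the double of $\Omega$, a compact Riemann surface of genus $b$, and span its holomorphic differentials. A nonzero holomorphic differential has $2b-2$ zeros, and no point is a zero of all of them \cite[Chapter III]{fk}. Hence:
\begin{itemize}
\item[(Z)] Each nonzero $h\in\HH$ has a finite nonempty set of zeros in $\overline\Omega$, and no point of $\overline\Omega$ is a zero of every $h\in\HH$.
\end{itemize}

\subsection{Existence and uniqueness of the controlled flow}

Controls on $[0,T]$ belong to $C_c^\infty((0,T);\R^m)$, and $\beta\in C^\infty(\partial\Omega)$. Define
\[
 D(u,\varphi)=\ip{\curl u}{\curl\varphi}-\oint_{\partial\Omega}\beta\,(u\cdot\tau)(\varphi\cdot\tau),
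 \qquad B(u,v,\varphi)=\ip{(u\cdot\nabla)v}{\varphi}.
\]
The form $D$ is bounded on $\cV$, and $D(\varphi,\varphi)\ge c\norm\varphi_1^2-C\norm\varphi^2$. For $\nu>0$ the weak form of \eqref{eq:ns} is
\begin{equation}\label{eq:weak}
 \ip{\partial_tu}{\varphi}+\nu D(u,\varphi)+B(u,u,\varphi)=\ip{HGa}{\varphi}
 \qquad\forall\varphi\in\cV .
\end{equation}
For $u_0\in\cX$ it has a unique solution $u\in C([0,T];\cX)\cap L^2(0,T;\cV)$ with $\partial_tu\in L^2(0,T;\cV')$, and this solution depends continuously on $u_0$ \cite{kelliher,temam}.

For $\nu=0$ we drop the condition on $\curl u$ and assume that $\omega_0=\curl u_0$ is bounded. There is then a unique solution with bounded vorticity \cite{yudovich}. Since the force is curl-free, the vorticity is transported by a flow of area-preserving homeomorphisms, and Kelvin's theorem reads
\begin{equation}\label{eq:kelvin}
 \Piop u(t)=\Piop u_0+G\int_0^ta .
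\end{equation}

\subsection{Rearrangements and Markov operators}

A \textbf{Markov operator} is a positivity-preserving operator $P$ on $L^2(\Omega)$ with $P1=P^*1=1$. These operators form a convex set that is closed under products and compact in the weak operator topology. For $F\in C_c^\infty(\Omega)$ let $\phi_F$ be the time-one map of $\nabla^\perp F$. The following is a variant of results in \cite{brown,bg}.

\begin{lemma}\label{lem:markov}
For every Markov operator $P$ there are finite compositions $\phi_k$ of maps $\phi_F$ such that $\omega\circ\phi_k^{-1}\rightharpoonup P\omega$ for all $\omega\in L^2(\Omega)$.
\end{lemma}

\begin{proof}
Let $Q_1,\dots,Q_n$ be the dyadic squares of a given size contained in $\Omega$, and let $Q_0$ be the rest of $\Omega$. It suffices to make each $|\phi(Q_i)\cap Q_j|$ close to $\ip{P1_{Q_i}}{1_{Q_j}}$. The latter numbers are nonnegative, with row sums $|Q_i|$ and column sums $|Q_j|$. Fill all but a small part of $\Omega$ with much smaller equal dyadic squares, connected through common sides. By rounding, some permutation of the small squares moves approximately the required area from each $Q_i$ to each $Q_j$. This permutation is a product of transpositions of adjacent squares, and each transposition is realized by the half-turn of a rectangle.

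It remains to approximate in measure the half-turn of $\{|x_1|<l_1,\ |x_2|<l_2\}$. Take $F$ supported in the rectangle and depending only on $(x_1/l_1)^{2N}+(x_2/l_2)^{2N}$, with $N$ large. Choose its profile so that orbits of period two fill most of the rectangle. On these orbits $\phi_F(x)=-x$ by symmetry.
\end{proof}

\section{Domain Topology and the Flows of Harmonic Fields}

This section contains the geometric part of the argument. It makes no use of the fluid equations.

\subsection{Admissible actuators}

\begin{definition}[Admissibility]
A pair $h_1=\nabla^\perp\psi_1$, $h_2=\nabla^\perp\psi_2$ in $\HH$ is admissible if:
\begin{itemize}
\item[(A1)] $h_1$ and $h_2$ have no common zero in $\overline\Omega$;
\item[(A2)] there is no smooth arc in $\Omega$ on which $\psi_1$ and $\psi_2$ are both constant;
\item[(A3)] the $b+1$ boundary values of $\psi_1$ are distinct, and the set they form is not symmetric about any point of $\R$.
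\end{itemize}
The matrix $G$ is admissible if $\cA$ contains an admissible pair.
\end{definition}

\begin{proposition}[Admissibility is generic]\label{prop:generic}
Almost every pair in $\HH\times\HH$ is admissible. Consequently every $G$ of rank $b$ is admissible, and for each $m\ge2$ almost every $G\in\R^{b\times m}$ is admissible.
\end{proposition}

\begin{proof}
Since $b+1\ge3$, condition (A3) fails only on finitely many hyperplanes.

Let $\Psi:\Omega\to\R^b$ have as components the harmonic measures of $\Gamma_1,\dots,\Gamma_b$. The meromorphic function $\partial_z\Psi_1/\partial_z\Psi_2$ is nonconstant, so it is not real on any open set. Thus $d\Psi$ has rank two outside a proper analytic subset of $\Omega$, and so does the evaluation $h\mapsto h(x)$. The remaining points of $\overline\Omega$ lie in countably many smooth arcs and points, where the evaluation has rank one by (Z). The pairs violating (A1) are therefore covered by countably many smooth images of manifolds of dimension at most $2+2(b-2)$ or $1+2(b-1)$. Both numbers are less than $2b$.

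For (A2) we first show that $\Psi$ is not constant on any arc. Its level sets in $\Omega$ are compact, because $0<\Psi_i<1$ there. By (Z), each level set is locally an analytic subset of a regular analytic curve. Its non-isolated points therefore form a compact one-manifold. If it contains an arc, it thus contains a Jordan curve $\gamma$. One side of $\gamma$ contains at most $b-1$ of the $\Gamma_i$, so some nontrivial combination of the $\Psi_i$ takes one and the same value on these components and on $\gamma$. By the maximum principle it is constant on that side, and hence on $\Omega$. This is impossible.

For $b=2$ we have now proved (A2) for every basis of $\HH$. Let $b\ge3$. Then $\Psi(\Omega)$ lies in no affine plane, so its second fundamental form is nonzero at some point where $d\Psi$ has rank two. Regard $h_1$ as a derivation. For $h_1$ outside a proper algebraic subset of $\HH$, the open set $W$ on which $h_1\Psi$ and $h_1^2\Psi$ are linearly independent contains that point.

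Fix such an $h_1$. If (A2) fails, then by analyticity $\psi_2$ is constant along a whole nonstationary streamline of $h_1$. Analyticity in flow boxes shows that only countably many streamlines miss $W$. Each of them confines $h_2$ to a proper subspace, because $\Psi$ is not constant on it. Every other streamline meets one of countably many transversal arcs in $W$. Along such an arc, the equations $h_1\psi_2=h_1^2\psi_2=0$ define a smooth one-parameter family of subspaces of codimension two. So the exceptional $h_2$ form a null set, and Fubini's theorem finishes the proof.
\end{proof}

\subsection{The two-point motion}

For the rest of the section fix an admissible pair in $\cA$. Let $\cG$ be the group of area-preserving diffeomorphisms of $\overline\Omega$ generated by the flows of $h_1$ and $h_2$. Put
\[
 \fg=\operatorname{span}\{g_*h_i:g\in\cG,\ i=1,2\},\qquad
 \fg_x=\{X\in\fg:X(x)=0\}.
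\]
By Sussmann's orbit theorem \cite{sussmann}, the orbits of $\cG$ in $\Omega$, and those of its diagonal action on $\Omega\times\Omega$, are immersed submanifolds whose tangent spaces are the values of $\fg$. Conditions (A1) and (A2) exclude orbits of dimension zero and one in $\Omega$. Hence $\cG$ is transitive on $\Omega$, and each $\fg_x$ with $x\in\Omega$ has codimension two in $\fg$.

\begin{lemma}[Two-point rank]\label{lem:two}
For distinct $x,x'\in\Omega$, the map $X\mapsto(X(x),X(x'))$ sends $\fg$ onto $\R^4$.
\end{lemma}

\begin{proof}
\emph{Step 1: each flow shears.} All but finitely many level sets of $\psi_i$ consist of closed streamlines. Their period is not constant on any open annulus. Otherwise some time-$t$ map with $t\ne0$ would be the identity on that annulus, and by analyticity on $\overline\Omega$. But $h_i$ has a zero by (Z), and a nonperiodic streamline ends at that zero, along a level curve of $\psi_i$ or along the wall.

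\emph{Step 2: the rank is never three.} By transitivity we may assume that $x$ lies on closed streamlines of both fields. Suppose that the orbit of $(x,x')$ has dimension three. Its fibre over $x$ is an immersed curve $\gamma$, whose tangent line at each point consists of the values of $\fg_x$. By (A2) and Step 1, there are an index $i$ and a point $x_1$ at which $\gamma$ crosses transversally a closed streamline of $h_i$ where the period has nonzero derivative.

Let $f$ be the flow map of $h_i$ over one period of $x$. It fixes $x$, so it preserves $\gamma$ and $\fg_x$. In action-angle coordinates near the streamline of $x_1$,
\[
 f(I,\theta)=(I,\theta+\varpi(I)),\qquad\varpi'\neq0 .
\]
Take $X\in\fg_x$ with $X(x_1)\ne0$, and let $k\to\infty$ along a sequence with $f^kx_1\to x_1$. At the points $f^kx_1\in\gamma$, the field $X$ stays uniformly transversal to the streamline, while the direction of $f^k_*X$ tends to that of the streamline. Both fields are tangent to $\gamma$, which is a contradiction.

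\emph{Step 3: the rank is two only if $x=x'$.} Rank two means that $\fg_x=\fg_{x'}$. Denote this $\cG$-invariant equivalence relation by $x\sim x'$. Since $\int_\Omega h_1\cdot\nabla\psi_2=0$, some nonzero combination $h$ of $h_1$ and $h_2$ vanishes at a point of $\Omega$. All equivalent points are zeros of $h$. By (Z) and transitivity, every class has the same finite cardinality $d$.

Let $\{x_1,\dots,x_d\}$ be a class. Compose the flows of two fields $g_*h_i$ that are independent at $x_1$, to obtain a family $g_t\in\cG$ with $t\in\R^2$. These fields are independent at each $x_j$, so $\sigma_j(g_tx_1)=g_tx_j$ defines local diffeomorphisms. Their graphs make up $S=\{(x,x'):x\sim x'\}$ over a neighborhood of $x_1$. Thus both projections $S\to\Omega$ are $d$-sheeted coverings of surfaces, and so is $\Omega\to\Sigma=\Omega/{\sim}$.

Since $S$ is invariant, each $\sigma_j$ preserves every field of $\fg$. These fields are divergence-free and span the tangent planes, so $\sigma_j$ has constant Jacobian $\lambda\ne0$. Hence on each component of $S$,
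\[
 \psi_1(x')=\lambda\psi_1(x)+c
\]
with constants $\lambda$ and $c$. Both projections of this component are proper and onto. The affine map $v\mapsto\lambda v+c$ therefore preserves the finite set of boundary values of $\psi_1$. By (A3) it is the identity, so $\psi_1$ descends to $\Sigma$.

The surface $\Sigma$ is of finite type. The limit values of $\psi_1$ at one of its ends form a connected subset of the set of boundary values, hence a single value. All $b+1$ values occur, so $\Sigma$ has at least $b+1$ ends. Consequently
\[
 \chi(\Sigma)\le2-(b+1)=\chi(\Omega)=d\,\chi(\Sigma).
\]
Since $\chi(\Omega)<0$, this forces $d=1$.
\end{proof}

The next proof is the classical argument for doubly transitive actions.

\begin{lemma}[Irreducibility]\label{lem:irr}
A closed subspace of $L^2_0$ that is invariant under $f\mapsto f\circ g$ for all $g\in\cG$ is $\{0\}$ or $L^2_0$.
\end{lemma}

\begin{proof}
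The orthogonal projection $Q$ of $L^2(\Omega)$ onto the subspace commutes with $\cG$. Its distribution kernel is therefore annihilated by $X(x)\cdot\nabla_x+X(x')\cdot\nabla_{x'}$ for every $X\in\fg$. By Lemma~\ref{lem:two} the kernel equals a constant $c$ on the complement of the diagonal, which is connected. The operator $Q'f=Qf-c\int f$ thus satisfies $1_EQ'1_{E'}=0$ for disjoint compact sets $E,E'$. By inner regularity the same holds for disjoint measurable sets. So $Q'$ is multiplication by a bounded function. This function is $\cG$-invariant, hence constant, and $Q$ is a scalar on $L^2_0$.
\end{proof}

\subsection{Stirring with small wall flux}

A \textbf{stirring path} is a function $h\in C_c^\infty((0,1);\cA)$, extended by zero to $t\geq1$. To \emph{apply} it is to use a control with $HGa=\partial_th$. Let $g^h_t$ be the flow of $h$, and put $g^h=g^h_1$. Let $s$ be arclength on $\partial\Omega$ in the direction $\tau$, and let $U=h\cdot\tau$. The \textbf{wall flux} of the path is $q^h=q(1,\cdot)$, where
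\begin{equation}\label{eq:flux}
 \partial_tq+U\partial_sq+2q\,\partial_sU=\beta U\quad\text{on }\partial\Omega,\qquad q(0,\cdot)=0 .
\end{equation}
Section~\ref{sec:layer} shows that $q$ is the volume flux carried by the viscous boundary layer.

\begin{theorem}[Stirring with small wall flux]\label{thm:stir}
Let $G$ be admissible and $F\in C_c^\infty(\Omega)$. There is a sequence of stirring paths along which $g^h\to\phi_F$ locally uniformly in $\Omega$ and $q^h\to0$ in $C^3(\partial\Omega)$.
\end{theorem}

\begin{proof}
\emph{Step 1: an extended group.} On $\partial\Omega\times\R$, with coordinates $(s,q)$, consider the complete vector fields
\[
 Y_i=U_i\partial_s+(\beta U_i-2q\,\partial_sU_i)\partial_q,\qquad U_i=h_i\cdot\tau .
\]
Let $\widehat\cG$ be the group generated by the flows of $\hat h_i=(h_i,Y_i)$ on the disjoint union of $\overline\Omega$ and $\partial\Omega\times\R$. Each of its elements comes from a stirring path $h$. By the method of characteristics, that element maps $\partial\Omega\times\{0\}$ onto the graph of $q^h$.

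Let $\cY$ be the Banach space of fields $y_1\partial_s+(y_2q+y_3)\partial_q$ with $y\in C^3(\partial\Omega)^3$. Identify $(\psi,y)\in L^2_0\oplus\cY$ with the field $(\nabla^\perp\psi,y)$. The elements of $\widehat\cG$ are affine in $q$, so the pull-back by $g\in\widehat\cG$ is a bounded operator
\[
 T_g(\psi,y)=\bigl(\psi\circ g,\ \Lambda_g\,(y\circ g|_{\partial\Omega})\bigr),
\]
where $\Lambda_g$ is a smooth matrix function on $\partial\Omega$. Let $\hat\fg$ be the span of all $T_g\hat h_i$, and let $\cN$ be its closure in $L^2_0\oplus\cY$. This space is invariant under the $T_g$. By Lemma~\ref{lem:irr}, its projection to $L^2_0$ is dense.

\emph{Step 2: $\cN$ contains $L^2_0\oplus\{0\}$.} For $t\in\R^2$ let $g_t$ be the composition of the time-$t_i$ flows of $\hat h_i$, $i=1,2$. Take a smooth probability density $\rho$ supported near $t=0$, and set
\[
 S_1\oplus S_2=\int\rho(t)\,T_{g_t}\,dt,\qquad
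 R=R_1\oplus R_2=\Bigl(\int\rho(t)\,T_{g_t^{-1}}\,dt\Bigr)(S_1\oplus S_2).
\]
Then $R\cN\subset\cN$ and $R_1=S_1^*S_1\ge0$.

By (A1), for each $s\in\partial\Omega$ the map $t\mapsto g_t(s)$ is a submersion into $\partial\Omega$ on the support of $\rho$. Integration along its fibres shows that $S_2$ has a smooth kernel. Hence $R_2$ is compact.

By contrast, $R_1$ is not compact. Let $f_\varepsilon$ be the $L^2$-normalized indicator function of the boundary collar of width $\varepsilon$. As $\varepsilon\to0$, we have $f_\varepsilon\rightharpoonup0$ and $\bar f_\varepsilon\to0$. The maps $g_t$ are uniformly Lipschitz and preserve $\partial\Omega$, so they send a collar of width comparable to $\varepsilon$ into the collar of width $\varepsilon$. Thus $\ip{f_\varepsilon\circ g_t}{f_\varepsilon}$ is bounded below by a positive constant. So $S_1$ is not compact, and neither is $R_1$.

Complexify all spaces, and choose $r>0$ such that $(R_1-r)_+$ has infinite rank. By the Riesz theory of compact operators, $\cY$ has a closed $R_2$-invariant subspace $\cY'$ of finite codimension on which $R_2$ has spectral radius less than $r$. The elements $(\psi,y)\in\cN$ with $y\in\cY'$ form a subspace of finite codimension in $\cN$. Since $\cN$ projects densely to $L^2_0$, one of them satisfies $(R_1-r)_+\psi\ne0$.

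The compact set $\{|z|\le r\}\cup[r,\norm{R_1}]\subset\mathbb C$ has connected complement. By Mergelyan's theorem there are polynomials $p_k$ that converge uniformly to $0$ on the disc and to $z-r$ on the segment. The spectral theorem for $R_1$ and the Cauchy formula for $R_2|_{\cY'}$ give
\[
 p_k(R)(\psi,y)\longrightarrow\bigl((R_1-r)_+\psi,\,0\bigr).
\]
Taking real or imaginary parts, we see that the closed invariant subspace $\cN\cap(L^2_0\oplus\{0\})$ is nonzero. By Lemma~\ref{lem:irr} it is all of $L^2_0\oplus\{0\}$.

\emph{Step 3: from $L^2$ approximation to flows.} By Step 2 there are $X_k\in\hat\fg$ with $X_k\to(F-\bar F,0)$ in $L^2_0\oplus\cY$. We improve this convergence by G\aa rding's device of averaging over the group. Fix $\Omega'\Subset\Omega$ containing the support of $F$. Choose finitely many fields $T_g\hat h_i$ whose interior components span $\R^2$ at each point of $\overline{\Omega'}$, and now let $g_t$ be the composition of their flows. Put $S=\int\rho(t)T_{g_t}\,dt$, with $\rho$ a smooth probability density concentrated near $t=0$.

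As in Step 2, the interior part of $S$ has a smooth kernel over $\overline{\Omega'}$. Therefore $SX_k\to S(F-\bar F,0)$ in $C^2(\overline{\Omega'})\oplus\cY$. In the same norm, each $SX_k$ is a limit of Riemann sums lying in $\hat\fg$, and $S(F-\bar F,0)\to(F-\bar F,0)$ as $\rho$ concentrates. So $(F-\bar F,0)$ is a limit of elements of $\hat\fg$ in $C^2_{\rm loc}(\Omega)\oplus\cY$.

The time-one maps of these elements converge to $\phi_F$ locally uniformly in $\Omega$, and to the identity in $C^3_{\rm loc}(\partial\Omega\times\R)$. Each element of $\hat\fg$ is a complete field and a finite sum of fields whose flows lie in $\widehat\cG$. By the Lie--Trotter formula, its time-one map is a $C^\infty_{\rm loc}$ limit of elements of $\widehat\cG$. A diagonal sequence and Step 1 now give the required paths.
\end{proof}

\section{Control Problem - Euler Equations}

Without viscosity, transport of vorticity and Kelvin's theorem restrict the reachable states. We show that there are no other restrictions. For a stirring path $h$ and $0<\delta\le1$, write
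\[
 h_\delta(t)=\delta^{-1}h(t/\delta).
\]
This path produces the same diffeomorphism $g^h$ in time $\delta$.

\begin{theorem}[Inviscid reachability]\label{thm:euler}
Let $b\geq2$, let $G$ be admissible, and let $\nu=0$ and $T>0$. Let $u_0\in\cV$ have bounded vorticity $\omega_0$. The closure in $\cX$ of the set of states reachable from $u_0$ at time $T$ is
\[
 \{K(P\omega_0,c):P\text{ a Markov operator},\ c\in\Piop u_0+\range G\}.
\]
\end{theorem}

\begin{proof}
The displayed set is the sum of a compact set and a finite-dimensional subspace, so it is closed. It contains every reachable state, by transport of vorticity and \eqref{eq:kelvin}.

Conversely, use a control on $(0,T/2)$ to bring the periods to $c$. Let $\omega^0(t)$ be the resulting vorticity when no further control is used. Now apply $h_\delta$ in addition, on the interval $[T-\delta,T]$. There the velocity is the shifted path $h_\delta$ plus $K(\omega(t),c)$. The second term is bounded in $L^\infty$, and the time integral of the Lipschitz norm of the first is bounded, both uniformly in $\delta$. By Gronwall's inequality, the flow over this interval is uniformly within $O(\delta)$ of $g^h$. Also $\omega^0(T-\delta)\to\omega^0(T)$ in $L^2$. Hence $\omega(T)\to\omega^0(T)\circ(g^h)^{-1}$ in $L^2$ as $\delta\to0$.

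The maps $g^h$ form a group. By Theorem~\ref{thm:stir}, its closure for convergence in measure contains all compositions of maps $\phi_F$. Lemma~\ref{lem:markov} now shows that every $K(P\omega^0(T),c)$ lies in the closure of the reachable set. Finally, $\omega_0$ is the composition of $\omega^0(T)$ with an area-preserving homeomorphism, so each $P\omega_0$ has the form $P'\omega^0(T)$ with $P'$ Markov.
\end{proof}

\section{Control Problem - Navier--Stokes Equations}

Viscosity removes both restrictions in Theorem~\ref{thm:euler}, provided that $\beta$ does not vanish identically.

\subsection{Statement of the main result}

\begin{theorem}[Global approximate controllability]\label{thm:main}
Let $\Omega\subset\R^2$ be a smooth bounded connected domain with $b\ge2$ holes. Let $\nu>0$, let $\beta\in C^\infty(\partial\Omega)$ be not identically zero, and let $G$ be admissible. For all $T>0$, $u_0,u_1\in\cX$ and $\varepsilon>0$, there is a control $a\in C_c^\infty((0,T);\R^m)$ such that the solution of \eqref{eq:ns} with $u(0)=u_0$ satisfies
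\[
 \norm{u(T)-u_1}<\varepsilon .
\]
\end{theorem}

Replacing $u(t)$ by $\nu^{-1}u(t/\nu)$, we assume $\nu=1$. Write $u\leadsto v$ if, for every $\varepsilon>0$, some control steers $u$ to within $\varepsilon$ of $v$ in a time less than $\varepsilon$. This relation is closed in $v$. It is transitive, by continuous dependence on the initial state.

We first prove an estimate for the boundary layer. We then use it twice: to rearrange the vorticity, and to create more of it.

\subsection{The boundary-layer estimate}\label{sec:layer}

In a collar of $\partial\Omega$ we use the arclength $s$ and the distance $y$ to the wall. Vectors are written in the frame $(\tau,-n)$. Then $\nabla f=(J^{-1}\partial_sf,\partial_yf)$, where $J$ is smooth and equals $1$ on the wall.

Let $h$ be a stirring path and $U=h\cdot\tau$. Its layer profile $V(t,s,y)$, $y\geq0$, solves
\begin{equation}\label{eq:prandtl}
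 \partial_tV+\partial_s(UV)-y\,\partial_sU\,\partial_yV=\partial_y^2V,\qquad
 -\partial_yV|_{y=0}=\beta U,\qquad V|_{t=0}=0 .
\end{equation}
To solve this, follow the wall flow $s=g_t^h(\sigma)$ and put $j=\partial_\sigma g^h_t$. In the variables $jy$ and $\int_0^tj^2$, the function $jV$ solves the heat equation on a half-line, with $\sigma$ as a parameter. The Neumann data are smooth and vanish near the initial time. So on bounded time intervals $V$ is smooth, all its derivatives have Gaussian decay in $y$, and it depends smoothly on parameters in the coefficients. Put
\[
 \Phi(t,s,y)=\int_y^\infty V(t,s,y')\,dy' .
\]
Integrating \eqref{eq:prandtl} in $y$ shows that $\Phi|_{y=0}$ is the solution $q$ of \eqref{eq:flux}.

Let $\xi(y)$ be a cutoff supported in the collar, with $0\le\xi\le1$ and $\xi=1$ near the wall. For $u_0\in\cV$ with vorticity $\omega_0$, define the layer field and the transported field by
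\[
 z=\nabla^\perp(\xi\Phi)-\nabla\theta,\qquad
 w=K\bigl(\omega_0\circ(g_t^h)^{-1},\Piop u_0\bigr).
\]
Here $\theta$ is harmonic with $\partial_n\theta=-\partial_sq$, so that $z\in\cV$. We write $|h|$ for $\norm{h(t)}$.

\begin{lemma}[Remainder estimate]\label{lem:energy}
Let $u$ be the solution obtained by applying $h$ to $u_0\in\cV$. Suppose that on some time interval there are functions $\ell(t)\in(0,2]$ and $\mu(t)\ge0$ with
\begin{equation}\label{eq:profile}
 |\partial_s^i\partial_y^kV|\le\mu\,\ell^{-1-k}e^{-y/\ell},\qquad i\le3,\ k\le1 .
\end{equation}
Then on that interval $\norm z\le C\mu\ell^{-1/2}$, and the remainder $r=u-h-w-z$ satisfies
\begin{equation}\label{eq:energy}
\begin{aligned}
 \frac d{dt}\norm r^2+c\norm r_1^2\le{}&
 \Bigl[\frac{2\mu+1/8}{\ell^2}+C\Bigl(1+\frac\mu\ell+|h|\Bigr)\Bigr]\norm r^2\\
 &+C+C\frac{\mu^2}{\ell}\bigl(1+\mu+|h|\ell^2\bigr)^2 .
\end{aligned}
\end{equation}
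The positive constants $c$ and $C$ depend only on $\Omega$, $\beta$ and $\norm{u_0}_1$, and not on the path.
\end{lemma}

\begin{proof}
In this proof $O(\Lambda)$ denotes a term supported in the collar and bounded by $C\Lambda(1+y/\ell)^Ce^{-y/\ell}$. Its $L^2$ norm is at most $C\Lambda\ell^{1/2}$, and multiplying it by $y$ gains a factor $\ell$. We have $\nabla^\perp(\xi\Phi)=(\xi V,0)+O(\mu)$. Schauder estimates give $\norm{\nabla\theta}_{C^1}\le C\norm q_{C^3}\le C\mu$. This proves the bound on $\norm z$, and also
\begin{equation}\label{eq:gradz}
 \norm{\nabla z}_{L^\infty}\le\mu\ell^{-2}+C\mu\ell^{-1}.
\end{equation}

Because $h$ is curl-free,
\begin{equation}\label{eq:lamb}
 B(h,v,\varphi)+B(v,h,\varphi)=\ip{(\curl v)\,h^\perp}{\varphi},\qquad v,\varphi\in\cV .
\end{equation}
In particular $B(h,h,\varphi)=0$. The field $w$ is the orthogonal projection onto $\cX$ of the one-form $u_0$ pushed forward by $g^h_t$, since both have the same curl and periods. Cartan's formula therefore gives $\ip{\partial_tw+(\curl w)h^\perp}{\varphi}=0$. Moreover $\norm w_1\le C$, because $g^h_t$ preserves area.

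Let $\zeta=\curl z=\Delta(\xi\Phi)$. Insert $h+w+z$ in \eqref{eq:weak}, use these identities, and integrate $\ip\zeta{\curl\varphi}$ by parts. The residual is
\begin{align*}
 \mathcal R(\varphi)={}&\ip{\nabla^\perp(\xi\partial_y^2\Phi-\zeta)}{\varphi}
 +\oint_{\partial\Omega}(\zeta-\beta U-\beta z\cdot\tau)\,\varphi\cdot\tau\\
 &+\ip{\zeta h^\perp-\nabla^\perp(\xi N)}{\varphi}+D(w,\varphi)+B(w+z,w+z,\varphi),
\end{align*}
where, by \eqref{eq:prandtl},
\[
 N=\partial_y^2\Phi-\partial_t\Phi=\int_y^\infty\bigl(\partial_s(UV)-y'\partial_sU\,\partial_yV\bigr)\,dy' .
\]

\emph{Viscous terms.} Each term of $\xi\partial_y^2\Phi-\zeta$ contains at most one $y$-derivative of $\Phi$. This difference and its $s$-derivative are thus $O(\mu/\ell)$, and its gradient is $O(\mu/\ell^2)$. In particular,
\begin{equation}\label{eq:zeta}
 \zeta=-\xi\,\partial_yV+O(\mu/\ell).
\end{equation}
By the boundary condition in \eqref{eq:prandtl}, we get $|\zeta-\beta U-\beta z\cdot\tau|\le C\mu/\ell$ on the wall.

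\emph{Transport term.} The field $h$ is divergence-free and tangent to the wall. So its components differ from $U$ and $-y\,\partial_sU$ by at most $C|h|y$ and $C|h|y^2$, respectively. With \eqref{eq:zeta}, the two terms containing $y\,\partial_sU\,\partial_yV$ cancel, and
\[
 \zeta h^\perp-\nabla^\perp(\xi N)=-\nabla(\xi UV)+\bigl(O(|h|\mu),\,e\bigr),
\]
where $e$ and $\partial_se$ are $O(|h|\mu/\ell)$. Adding the gradient of $\int_y^\infty e\,dy'$ removes $e$ and changes the first component by $O(|h|\mu)$. Gradients are orthogonal to $\varphi$, so this term contributes at most $C|h|\mu\ell^{1/2}\norm\varphi$.

\emph{Remaining terms.} We have $|D(w,\varphi)|+|B(w,w,\varphi)|\le C\norm\varphi_1$ and $\norm{(z\cdot\nabla)w}\le C\mu/\ell$. The traces of $w$ on the curves $y=\text{const}$ are uniformly bounded in $L^2$, so $\norm{(w\cdot\nabla)z}\le C\mu\ell^{-3/2}$. The normal component of $z$ is at most $C\mu$, so $\norm{(z\cdot\nabla)z}\le C\mu^2\ell^{-3/2}$.

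Combine these bounds with the trace inequality $\norm\varphi_{L^2(\partial\Omega)}\le C\ell^{1/2}(\ell^{-1}\norm\varphi+\norm\varphi_1)$. We obtain
\[
 |\mathcal R(\varphi)|\le C\norm\varphi_1
 +C\mu\ell^{-1/2}\bigl(1+\mu+|h|\ell^2\bigr)\bigl(\ell^{-1}\norm\varphi+\norm\varphi_1\bigr).
\]
The energy identity for $r$ is
\[
 \tfrac12\tfrac d{dt}\norm r^2+D(r,r)=-B(r,h+w+z,r)-\mathcal R(r).
\]
Here $|B(r,h,r)|\le C|h|\norm r^2$, and Ladyzhenskaya's inequality gives $|B(r,w,r)|\le C\norm r\norm r_1$. Now \eqref{eq:gradz} and Young's inequality yield \eqref{eq:energy}.
\end{proof}

\subsection{Rearranging the vorticity}

\begin{proposition}[Fast rearrangement]\label{prop:rearrange}
Let $G$ be admissible and $u_0\in\cV$. Then $u_0\leadsto K(P\omega_0,\Piop u_0)$ for every Markov operator $P$.
\end{proposition}

\begin{proof}
Fix a stirring path $h$ and put $\eta=\norm{q^h}_{C^3}$. Constants $C_h$ may depend on $h$ but not on $\delta$. Constants $C$ and $C_0$ depend on neither.

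For $t\ge1$, the even extension of $V$ in $y$ solves the heat equation on $\R$. If $E_t$ is the heat kernel, then
\[
 V(t,s,y)=2q^h(s)E_{t-1}(y)+\int_\R\bigl(E_{t-1}(y-y')-E_{t-1}(y)\bigr)V(1,s,|y'|)\,dy' .
\]
Let $L=\sqrt{1+t}$. For $t\ge2$ and $k\le2$ we have $|\partial_y^kE_{t-1}|\le CL^{-1-k}e^{-|y|/L}$. Use the mean value theorem in the integral for $t\geq2$, and the Gaussian decay of $V$ for $t\le2$. This gives, for all $t\geq0$,
\[
 |\partial_s^i\partial_y^kV|\le(C_0\eta+C_hL^{-1})\,L^{-1-k}e^{-y/L},\qquad i\le3,\ k\le1 .
\]

Now apply $h_\delta$. Its profile is $\delta^{-1/2}V(t/\delta,s,y/\sqrt\delta)$. So \eqref{eq:profile} holds on $[0,1]$ with
\[
 \ell=\sqrt{t+\delta},\qquad\mu=C_0\eta+C_h\sqrt\delta/\ell .
\]
Assume that $C_0\eta\le1/16$. Then \eqref{eq:energy} takes the form
\[
 \frac d{dt}\norm r^2\le\Bigl(\frac1{4(t+\delta)}+\gamma_\delta\Bigr)\norm r^2+f_\delta,
 \qquad
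 \gamma_\delta=\frac{2C_h\sqrt\delta}{\ell^{3}}+C\Bigl(1+\frac\mu\ell+|h_\delta|\Bigr),
\]
where $f_\delta$ is the second line of \eqref{eq:energy}. We have $\int_0^1\gamma_\delta\le C_h$ and $f_\delta(t)\le C_ht^{-1/2}$. For each fixed $t'>0$, the dependence on $h$ disappears in the limit:
\[
 \limsup_{\delta\to0}\int_{t'}^1\gamma_\delta\le C,\qquad
 \limsup_{\delta\to0}f_\delta(t')\le C\,t'^{-1/2}.
\]
Since $r(0)=0$, Gronwall's inequality gives
\[
 \norm{r(t)}^2\le\int_0^t\Bigl(\frac{t+\delta}{t'+\delta}\Bigr)^{1/4}
 \exp\Bigl(\int_{t'}^t\gamma_\delta\Bigr)f_\delta(t')\,dt' .
\]
The integrand is dominated by $C_ht'^{-3/4}$. By the reverse Fatou lemma, $\limsup_{\delta\to0}\norm{r(t)}^2\le Ct^{1/2}$. Adding the bound on $z$, we find for $0<t\le1$ that
\[
 \limsup_{\delta\to0}\bigl\lVert u(t)-K\bigl(\omega_0\circ(g^h)^{-1},\Piop u_0\bigr)\bigr\rVert
 \le C\bigl(t^{1/4}+\eta\,t^{-1/4}\bigr).
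\]

Let $F\in C_c^\infty(\Omega)$. Choose first $t$ small. Then use Theorem~\ref{thm:stir} to choose $h$ with $\eta\le t^{1/2}$ and with $\omega_0\circ(g^h)^{-1}$ close to $\omega_0\circ\phi_F^{-1}$ in $L^2$. Finally choose $\delta$ small. This proves $u_0\leadsto K(\omega_0\circ\phi_F^{-1},\Piop u_0)$. Transitivity extends the conclusion to compositions of maps $\phi_F$, and Lemma~\ref{lem:markov} extends it to all Markov operators.
\end{proof}

\subsection{Drawing vorticity from the wall}

The idea is to create a layer of negligible energy that holds a large amount of vorticity of both signs. A small fraction of this vorticity is then enough to build any prescribed field.

\begin{proposition}[Adding a prescribed field]\label{prop:add}
Let $G$ be admissible, $\beta\not\equiv0$ and $u_0\in\cV$. Then $u_0\leadsto u_0+\varphi$ for every divergence-free $\varphi\in C_c^\infty(\Omega)^2$.
\end{proposition}

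\begin{proof}
\emph{Step 1: creating the layer.} Choose $f\in C_c^\infty(0,1)$ with
\[
 \int f\ne0,\qquad\int f(t)(2-t)^{-1/2}\,dt=0 .
\]
Let $k(t,y)=2\int_0^tE_{t-t'}(y)f(t')\,dt'$. It solves the heat equation on the half-line with $-\partial_yk|_{y=0}=f$. By the choice of $f$, we have $k(2,0)=0$ and $\int_0^\infty k(2,y)\,dy\ne0$. Take a nonzero $h_1\in\cA$ and put $U_1=h_1\cdot\tau$. By (Z), $\beta U_1\not\equiv0$. Hence
\[
 c_*=\oint_{\partial\Omega}|\beta U_1|\,ds\int_0^\infty|\partial_yk(2,y)|\,dy>0 .
\]

For large $\lambda$, put $\delta=\lambda^{-5}$ and $\kappa=\lambda\sqrt\delta$. Apply the path $h(t)=\lambda\delta^{-1/2}f(t/\delta)h_1$. Its profile is $\lambda v_\kappa(t/\delta,s,y/\sqrt\delta)$, where $v_\kappa$ solves \eqref{eq:prandtl} with advecting velocity $\kappa fU_1$ and boundary data $f\beta U_1$. As $\lambda\to\infty$, we have $\kappa\to0$ and $v_\kappa\to\beta U_1k$. The convergence holds on the time interval $[0,3]$, for all derivatives and with uniform Gaussian bounds.

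Thus \eqref{eq:profile} holds on $[0,3\delta]$ with $\ell=\sqrt\delta$ and $\mu=C\kappa$. The square bracket in \eqref{eq:energy} has bounded integral over this interval. Also $|h|\ell^2\le C\kappa$ and $\mu^2/\ell\le C\lambda^{-1/2}$. Therefore
\[
 \sup_{[0,3\delta]}\norm r^2+\int_0^{3\delta}\norm r_1^2\,dt\le C\delta .
\]
Choose $t_\lambda\in[2\delta,(2+\lambda^{-1})\delta]$ with $\norm{r(t_\lambda)}_1^2\le C\lambda$. Put $u_\lambda=u(t_\lambda)\in\cV$ and $\omega_\lambda=\curl u_\lambda$. We claim that
\begin{equation}\label{eq:layerstate}
 u_\lambda\to u_0\text{ in }\cX,\qquad
 |\Piop u_\lambda|+|\bar\omega_\lambda|=o(\lambda),\qquad
 \lambda^{-1}\norm{\omega_\lambda-\bar\omega_\lambda}_{L^1}\to c_* .
\end{equation}

At time $t_\lambda$ we have $u_\lambda=w+z+r$. Here $w\to u_0$, since $\int|h|\,dt\le C\kappa$. Moreover $\norm z\le C\lambda^{-1/4}$ and $\norm r\to0$. This proves the first assertion. Next, $\norm{w+r}_1\le C\sqrt\lambda$, so only $z$ matters in the other two. Its circulation on each of $\Gamma_0,\dots,\Gamma_b$ is $\lambda\oint v_\kappa(t_\lambda/\delta,s,0)\,ds$, which is $o(\lambda)$ because $k(2,0)=0$. Stokes' theorem then gives $\bar\omega_\lambda=o(\lambda)$. The last assertion follows from \eqref{eq:zeta}.

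\emph{Step 2: distributing a fraction of the layer.} We may assume that $\varphi\ne0$. Let $\sigma_\lambda=\operatorname{sign}(\omega_\lambda-\bar\omega_\lambda)$ and $\vartheta=(2|\Omega|\,\norm{\curl\varphi}_{L^\infty})^{-1}$. Define
\[
 P_\lambda\omega=\bar\omega+\vartheta\,\ip{\sigma_\lambda}{\omega-\bar\omega}\curl\varphi .
\]
The kernel of $P_\lambda$ is nonnegative by the choice of $\vartheta$, and $\curl\varphi$ has mean zero. So $P_\lambda$ is a Markov operator. For large $\lambda$, so is $(1-\epsilon)I+\epsilon P_\lambda$ with $\epsilon=(\vartheta c_*\lambda)^{-1}$. Since $K(\curl\varphi,0)=\varphi$, Proposition~\ref{prop:rearrange} gives
\[
 u_\lambda\leadsto(1-\epsilon)u_\lambda+\epsilon K(\bar\omega_\lambda,\Piop u_\lambda)
 +\frac{\norm{\omega_\lambda-\bar\omega_\lambda}_{L^1}}{c_*\lambda}\,\varphi .
\]
By \eqref{eq:layerstate}, the right-hand side tends to $u_0+\varphi$. As $u_\lambda$ is reached from $u_0$ in time $t_\lambda\to0$, the proposition follows.
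\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An uncontrolled solution lies in $\cV$ at almost every time. Proposition~\ref{prop:add} and density therefore give $u\leadsto v$ for all $u,v\in\cX$.

It remains to arrive at the prescribed time $T$. By continuity there are $\rho,t_0>0$ such that every uncontrolled solution starting within $\rho$ of $u_1$ stays within $\varepsilon$ of $u_1$ during $[0,t_0]$. Steer the state to within $\rho$ of $u_1$ in less than the remaining time. Then use no control for a time $t_0$, or until $T$ if that comes first. After finitely many repetitions we reach time $T$ with $\norm{u(T)-u_1}<\varepsilon$.
\end{proof}

\subsection{Examples and the role of the hypotheses}\label{sec:examples}

\begin{example}[Two holes]
Let $b=2$ and $G=I_2$, so that there is one pump for each hole. The curvature has integrals of opposite signs over $\Gamma_0$ and $\Gamma_1$. Hence $\beta\not\equiv0$ for every constant friction coefficient, including zero. Theorem~\ref{thm:main} then applies on every smooth domain with two holes, with no genericity assumption.
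\end{example}

\begin{example}[Hodge boundary conditions]
For $\beta\equiv0$ the wall conditions are the natural ones of the Hodge Laplacian. By \eqref{eq:lamb}, the solution starting from rest is $u(t)=HG\int_0^ta$. The reachable set is then exactly $\cA$, as in the linear theory. So for admissible $G$, the condition $\beta\not\equiv0$ is both necessary and sufficient for controllability.
\end{example}

\begin{example}[Symmetric actuators]
Suppose that a nontrivial isometry preserves $\Omega$, $\beta$ and every field in $\cA$. Solutions starting from rest remain symmetric, so controllability fails. With constant friction, this happens for every $G$ on the round annulus. On a domain with two holes, it happens for $G=(1,1)^T$ when a half-turn of the domain exchanges the holes, and for $G=(1,-1)^T$ when a reflection does. These are the two rank-one matrices tested in \cite{source}. If a half-turn exchanges four holes in pairs, it happens for a matrix of rank two. Thus ``almost every'' cannot be replaced by ``every'' in rank two.
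\end{example}

\begin{remark}[Consequence for optimal control]
Consider the terminal tracking cost $\frac12\norm{u(T)-u_d}^2+\frac{\alpha_{\rm top}}2\int_0^T|a|^2$, with no distributed control. Under the hypotheses of Theorem~\ref{thm:main}, its infimum tends to zero as $\alpha_{\rm top}\to0$, for every target $u_d\in\cX$. For $\beta\equiv0$ and $u_0=0$ it tends instead to $\frac12\operatorname{dist}(u_d,\cA)^2$.
\end{remark}

\section{Conclusion}

In linear Hodge models, the rank of a topological actuator is the dimension of what it can reach. In a planar fluid on a domain with at least two holes, an admissible actuator of rank two does much more. Without viscosity it approximates every rearrangement of the vorticity, and the rank law survives only for the boundary circulations. With viscosity and a slip law with $\beta\not\equiv0$, the wall supplies vorticity of both signs, and every velocity field can be approximated in any time.

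Several cases remain open. We do not know whether an actuator of rank one suffices on a domain without symmetry, or whether symmetry is the only obstruction in rank two. No-slip walls produce a nonlinear boundary layer that Lemma~\ref{lem:energy} does not cover. In three dimensions vorticity is stretched as well as rearranged, and our arguments do not apply.

\end{document}
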